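\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{dsfont}

\newenvironment{proof}{{\it Proof:}}{\hfill $\blacksquare$\par}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{remark}{\it Remark}
\newtheorem{definition}{\it Definition}
\newtheorem{assumption}{\it Assumption}
\newtheorem{example}{\it Example}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{Signed DeGroot--Friedkin Dynamics with Worst-Case Cooperative Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which signed influence networks reach consensus regardless of the belief systems of their agents.
We study the multi-topic DeGroot--Friedkin (DF) model on strongly connected repelling networks, with cooperative (nonnegative) logic matrices and any number of topics.
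When the logic matrices share a positive left eigenvector up to a factor $K$, we determine the exact worst-case growth rate of opinions.
It is the minimum over $1\le p\le\infty$ of $K^{1/p}$ times the best diagonally scaled $\ell_p$-norm of the influence matrix.
If the eigenvector is shared exactly, a network that reaches consensus on one topic does so for all such belief systems if and only if its social powers are positive and the variance weighted by them never increases.
For the DF model with $n\ge3$ agents, this becomes a necessary and sufficient test on $n$ principal submatrices that covers all self-weights in the simplex.
If the eigenvector is shared only approximately, however closely, one antagonistic tie already permits exponential divergence.
For networks that pass the variance test, the worst perturbations of size $\varepsilon$ of doubly stochastic logic give the growth rate $1+\varepsilon/p^*+o(\varepsilon)$, where $p^*$ is the largest exponent at which the scaled norm equals one.
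\end{abstract}

\section{Introduction}
\label{sec:intro}

Most network models of opinion formation start from repeated averaging.
In the DeGroot model~\cite{degroot}, a group settles an issue by applying a fixed influence matrix until consensus is reached.
The DeGroot--Friedkin (DF) model~\cite{jia} chains such discussions together: an agent's contribution to one consensus, called her social power, becomes her self-weight on the next issue.
Social power is therefore defined only as long as the discussions converge.

Two extensions of this setting are relevant here.
The first lets the agents discuss several topics, linked by logic matrices that describe their belief systems~\cite{parsegov,friedkin}.
For nonnegative influence, convergence is known for a common logic matrix~\cite{parsegov} and for a broad class of heterogeneous ones with unit absolute row sums~\cite{ye}.
The second extension admits antagonistic ties of the ``repelling'' type, so that the influence matrix has unit row sums but entries of both signs~\cite{shi,fontan,razaq}.
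Opinions may then leave their initial convex hull, and the maximum-norm bounds that control heterogeneous logic are lost.

Luan, Razaq, Wu, and Altafini~\cite{luan} recently combined the two extensions.
Their main setting is the shared topic-weight regime, in which all logic matrices have the same positive left eigenvector.
Under a single-leader contractivity (SLC) condition on the network, they show that the logic matrices have no effect on social power, provided that the coupled discussion converges.
This proviso is a hypothesis~\cite[Assumption~4]{luan}, verified there for identical logic matrices.
Belief systems, however, are internal to the agents and hard to observe.
This leads to the following question: which signed networks reach consensus \emph{whatever} the belief systems are, and how fast can opinions diverge on the others?

This paper answers the question for cooperative, that is, nonnegative, logic matrices and an unrestricted number of topics.
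Some restriction of this kind is needed, since signed logic can destabilize every strongly connected network (Remark~\ref{rmk:signed}).
Let $W$ be an irreducible influence matrix, and suppose that the logic matrices satisfy $\bm c^\top C_i\le K\bm c^\top$ for some common $\bm c>\bm0$.
We prove that the supremum of the spectral radius of the coupled system is
\begin{equation}\label{eq:intro}
\min_{1\le p\le\infty}\ K^{1/p}\,\min_{S}\|SWS^{-1}\|_p,
\end{equation}
where $S$ ranges over the positive diagonal matrices.
Theorem~\ref{thm:main} also covers exact left eigenvectors that agree only up to a given factor.

We draw consequences in two directions.
First, for shared topic weights the optimal exponent is $p=2$, and robustness reduces to a variance inequality (Theorem~\ref{thm:shared}).
For $n\ge3$ agents, this identifies exactly the networks on which the convergence hypothesis of~\cite{luan} holds for all cooperative logic with shared weights (Theorem~\ref{thm:df}).
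The SLC condition turns out to be neither necessary nor sufficient for this.
Second, exact sharing cannot be relaxed.
If an irreducible $W$ has one negative entry, arbitrarily small differences in topic weights permit divergence (Theorem~\ref{thm:fragile}).
For networks that satisfy the variance inequality, a critical exponent governs the onset of divergence near doubly stochastic logic (Theorem~\ref{thm:slope}).

The closest results come from robust control, since the logic matrices act as a block-diagonal uncertainty~\cite{packard}.
Scaled small-gain tests are known to be exact when each block is an arbitrary time-varying operator in the unit ball of one norm: $\ell_2$ in~\cite{megretski,shamma}, $\ell_\infty$ in~\cite{khammash}, and a fixed $\ell_p$ in~\cite{young}.
Our blocks must instead be nonnegative, stochastic, and bounded in two norms at once.
Formula~\eqref{eq:intro} says that interpolating between the two bounds loses nothing.
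It gives the $\ell_2$ test at $K=1$ and the $\ell_\infty$ test for $K\ge n$, and no finite list of exponents suffices in between (Example~\ref{ex:family}).
The difficulty is to build one profile of logic matrices that defeats all exponents simultaneously.
For this we adapt the geometric grid and polynomial multiplier used by Turgut for catalytic majorization~\cite{turgut}.

Section~\ref{sec:prelim} collects facts on scaled norms, and Section~\ref{sec:model} describes the model.
Section~\ref{sec:rate} proves the growth-rate formula.
Sections~\ref{sec:shared} and~\ref{sec:beyond} treat shared and unshared topic weights.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.
Two technical proofs are deferred to the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\one$ for the all-ones vector, $\mathbf e_i$ for the canonical basis vectors, and $\Delta_n:=\{\mathbf x\ge\bm0:\one^\top\mathbf x=1\}$.
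Inequalities, the modulus $|A|$, and the product $\circ$ are entrywise.
The symbols $\otimes$, $\preceq$, and $\rho(\cdot)$ denote the Kronecker product, the semidefinite order, and the spectral radius.
The $\ell_p$-norm on $\mathbb C^n$ is $\|\cdot\|_p$.
For $p<\infty$ and $\bm d>\bm0$, let $\|\mathbf y\|_{p,\bm d}:=(\sum_id_i|y_i|^p)^{1/p}$.
Induced matrix norms carry the same subscripts and are taken over complex vectors.
A vector is called constant if it is a multiple of $\one$.
Throughout, $n\ge2$ and $1/\infty=0$.

\subsection{Signed Matrices and Scaled Norms}

A real square matrix is irreducible if the digraph of its nonzero entries is strongly connected.
It is stochastic if it is nonnegative with unit row sums.

\begin{definition}[SPF and ES matrices~\cite{luan}]
A real matrix $A$ with $A\one=\one$ is stochastic Perron--Frobenius (SPF) if $1$ is a simple eigenvalue and all other eigenvalues have modulus less than $1$.
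It is eventually stochastic (ES) if it also has a positive left eigenvector at $1$.
\end{definition}

Thus $A$ is SPF exactly when $\mathbf y(t+1)=A\mathbf y(t)$ converges to a consensus from every initial state.

\begin{definition}[Scaled norms]
For $W\in\mathbb R^{n\times n}$, $1\le p\le\infty$, and $H\ge1$, let
\[
\nu_{p,H}(W):=\inf_{S}\max_{\bm h\in[1,H]^n}\|S_{\bm h}WS_{\bm h}^{-1}\|_p,
\]
where $S=\diag(s_1,\dots,s_n)$ has positive diagonal and $S_{\bm h}:=\diag(\bm h)^{1/p}S$.
Set $\nu_p:=\nu_{p,1}$.
\end{definition}

Clearly $\nu_{p,H}(W)\ge\nu_p(W)\ge\rho(W)$.
For $p<\infty$, the substitution $d_i=s_i^p$ gives
\begin{equation}\label{eq:nu}
\nu_{p,H}(W)=\inf_{\bm d>\bm0}\max_{\bm h\in[1,H]^n}\|W\|_{p,\bm h\circ\bm d}.
\end{equation}
The next lemma uses standard arguments.
Its last part is the Gaussian device of Marcinkiewicz and Zygmund~\cite{mz}.

\begin{lemma}[Properties of scaled norms]\label{lem:norms}
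Let $W$ be irreducible. Then the following statements hold:
\begin{enumerate}
\item The infimum defining $\nu_{p,H}(W)$ is attained and is continuous in $1/p\in[0,1]$. Moreover, $\nu_{\infty,H}(W)=\rho(|W|)$.
\item If $p<\infty$ and $0<\lambda<\nu_{p,H}(W)$, there are finitely many pairs $(\bm h^\tau,\mathbf y^\tau)\in[1,H]^n\times\mathbb C^n$ such that
\[
\sum_\tau h_i^\tau\bigl(|(W\mathbf y^\tau)_i|^p-\lambda^p|y_i^\tau|^p\bigr)>0\quad\text{for all }i.
\]
\item $\nu_p(W)\ge\nu_2(W)$ for all $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Proof of Statement 1.}
The norm $\|S_{\bm h}WS_{\bm h}^{-1}\|_p$ is jointly continuous in $(1/p,S,\bm h)$.
It is at most $M:=H\sum_{i,j}|w_{ij}|$ for $S=I$, and always at least $|w_{ij}|s_i/(Hs_j)$.
We may therefore require $s_1=1$ and $s_i/s_j\le HM/|w_{ij}|$ whenever $w_{ij}\ne0$.
By irreducibility, these constraints define a compact set of positive scalings, independent of $p$.
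This gives attainment and continuity.
Finally, $\|SWS^{-1}\|_\infty\ge\rho(|W|)$, with equality when $S^{-1}\one$ is a Perron vector of $|W|$.

\textit{Proof of Statement 2.}
By homogeneity in $\mathbf y^\tau$, the vectors formed by such sums make up a convex cone.
Suppose that it misses the open positive orthant.
Separation then gives a nonzero $\bm d\ge\bm0$ with
\[
\sum_id_ih_i|(W\mathbf y)_i|^p\le\lambda^p\sum_id_ih_i|y_i|^p
\]
for all $\bm h$ and $\mathbf y$.
If $d_j=0$, the choice $\mathbf y=\mathbf e_j$ forces $d_i=0$ whenever $w_{ij}\ne0$, and irreducibility gives $\bm d=\bm0$.
Hence $\bm d>\bm0$, and \eqref{eq:nu} yields $\nu_{p,H}(W)\le\lambda$, a contradiction.

\textit{Proof of Statement 3.}
Let $0<\lambda<\nu_2(W)$, and take $\mathbf y^\tau$ from Statement~2 with $p=2$ and $H=1$.
Let $\mathbf Y$ be their linear combination with independent standard complex Gaussian coefficients.
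Both $(W\mathbf Y)_i$ and $\lambda Y_i$ are centered circular Gaussians, and the former has the larger variance.
Thus $\mathbb E|(W\mathbf Y)_i|^p>\lambda^p\,\mathbb E|Y_i|^p$ for all $i$ and all finite $p$.
It follows that $\|W\|_{p,\bm d}>\lambda$ for every $\bm d>\bm0$.
The case $p=\infty$ follows by continuity.
\end{proof}

\section{Model Formulation}
\label{sec:model}

\subsection{Opinion and Self-Appraisal Dynamics}

We use the model of~\cite{luan}.
Agent $i\in\{1,\dots,n\}$ has opinions $\mathbf y_i\in\mathbb R^m$ on $m$ topics and a logic matrix $C_i\in\mathbb R^{m\times m}$, which is ES with positive diagonal.
Within one issue, the stacked opinions obey
\begin{equation}\label{eq:A}
\begin{aligned}
\mathbf y(t+1)&=\mathcal A\,\mathbf y(t),\\
\mathcal A&:=\blkdiag(C_1,\dots,C_n)(W\otimes I_m).
\end{aligned}
\end{equation}
In the DF model, the influence matrix depends on the self-weights $\mathbf x\in\Delta_n$ through
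\[
W(\mathbf x):=\diag(\mathbf x)+(I-\diag(\mathbf x))R,
\]
where the signed relative interaction matrix $R$ has zero diagonal and $R\one=\one$.
We then write $\mathcal A(\mathbf x)$ for the matrix in \eqref{eq:A}.
If it is SPF, let $(\bm\mu_1,\dots,\bm\mu_n)$ be its left eigenvector at $1$, with entries summing to $1$.
The self-weights for the next issue are $\phi_i(\mathbf x):=\one^\top\bm\mu_i$.

Let $Q_i:=W(\mathbf e_i)$.
The SLC condition~\cite[Assumption~3]{luan} asks that all $Q_i-\one\mathbf e_i^\top$ be strict contractions in one quadratic norm.
The coupled regularity condition~\cite[Assumption~4]{luan} asks that $\mathcal A(\mathbf x)$ be SPF for all $\mathbf x\in\Delta_n$.

\subsection{Cooperative Logic Profiles}

We call a logic matrix \emph{cooperative} if it is nonnegative.
Equivalently, it is stochastic and irreducible with positive diagonal.
Among the logic matrices of~\cite{luan}, these are exactly the ones with unit absolute row sums, the normalization used in~\cite{ye}.
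A cooperative profile is a tuple $(C_1,\dots,C_n)$ of such matrices of a common size $m\ge1$.

\begin{definition}[Worst-case growth rate]\label{def:class}
For $K,H\ge1$, let $\mathcal L(K,H)$ be the set of cooperative profiles, of any size, for which there are positive vectors $\bm c,\bm c_1,\dots,\bm c_n$ with
\begin{equation}\label{eq:class}
\bm c_i^\top C_i\le K\bm c_i^\top,\qquad \bm c\le\bm c_i\le H\bm c\qquad\text{for all }i.
\end{equation}
For $W\in\mathbb R^{n\times n}$, let $\gamma(W;K,H)$ be the supremum of $\rho(\mathcal A)$ over $\mathcal L(K,H)$.
\end{definition}

For $K=1$, summing entries shows that $\bm c_i^\top C_i=\bm c_i^\top$, so $\bm c_i$ is agent $i$'s topic-weight vector up to scale.
Hence $\mathcal L(1,1)$ consists of the cooperative profiles with shared topic weights.
The class $\mathcal L(K,1)$ allows a common approximate eigenvector, whereas $\mathcal L(1,H)$ allows exact eigenvectors that approximately agree.

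\begin{lemma}[Gain of a logic matrix]\label{lem:jensen}
Let $C$ be stochastic and $\bm c^\top C\le K\bm c^\top$ with $\bm c>\bm0$.
Then $\|C\|_{p,\bm c}\le K^{1/p}$ for $1\le p<\infty$.
If $K=1$ and $C$ is cooperative, then $\|C\bm g\|_{2,\bm c}=\|\bm g\|_{2,\bm c}$ only for constant $\bm g$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $|C\bm g|^p\le C|\bm g|^p$ entrywise, and multiplying by $\bm c^\top$ gives the bound.
In the equality case, $\bm g$ is constant on the support of each row of $C$.
Since $C$ is irreducible with positive diagonal, $\bm g$ is constant.
\end{proof}

\begin{remark}\label{rmk:signed}
With signed logic, no irreducible $W$ is robust, even under shared weights.
Choose distinct agents $i_1,\dots,i_\ell$, $\ell\ge2$, with $w_{i_ki_{k+1}}\ne0$, where indices are cyclic.
Let $m=2\ell$, $U=\one\one^\top/m$, and $\bm u_k=\mathbf e_{2k-1}-\mathbf e_{2k}$.
Set $C_{i_k}=U+t\bm u_k\bm u_{k+1}^\top$, and $C_i=U$ for the other agents.
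Each $C_i$ has positive diagonal and $C_i^2=U$, and is ES with uniform topic weights.
However, $\mathcal A$ maps $\mathbf e_{i_{k+1}}\otimes\bm u_{k+1}$ to $2tw_{i_ki_{k+1}}\mathbf e_{i_k}\otimes\bm u_k$, so $\rho(\mathcal A)\to\infty$ as $t\to\infty$.
\end{remark}

\section{The Worst-Case Growth Rate}
\label{sec:rate}

In this section $W$ is any irreducible real matrix, and
\[
\Gamma:=\min_{1\le p\le\infty}K^{1/p}\nu_{p,H}(W).
\]
The minimum exists by Lemma~\ref{lem:norms}.
Our aim is to realize every growth rate below $\Gamma$.
We first do so with complex matrices in place of logic matrices, and then remove the phases by adding topics.

\subsection{Construction of Worst-Case Profiles}

Lemma~\ref{lem:norms} provides a separate family of test vectors for each exponent.
The following lemma merges these families.
It is a vector-valued counterpart of the multiplier argument in~\cite{turgut} and is akin to the local--global positivity principle of~\cite{emt}.
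The proof is in the Appendix.

\begin{lemma}[Positive polynomial combinations]\label{lem:poly}
Let $\Psi\subseteq\mathbb R[z]^n$.
Suppose that for each $z\in[0,1]$, some finite nonnegative combination of the vectors $\bm\psi(z)$, $\bm\psi\in\Psi$, is positive.
Then there are finitely many $\bm\psi^\tau\in\Psi$ and polynomials $u_\tau$ with nonnegative rational coefficients such that $\bm\varphi:=\sum_\tau u_\tau\bm\psi^\tau$ satisfies $\bm\varphi(1)>\bm0$, and every $\varphi_i(z)/(1-z)$ has nonnegative Taylor coefficients at $0$.
\end{lemma}

\begin{lemma}[Realization by complex matrices]\label{lem:complex}
Let $0<\lambda<\Gamma$.
There exist $m\ge1$, vectors $\bm f_i\in\mathbb C^m$ not all zero, vectors $\bm c_i\in[1,H]^m$, and matrices $T_i\in\mathbb C^{m\times m}$ such that, with $\bm g_i:=\sum_jw_{ij}\bm f_j$,
\begin{equation}\label{eq:T}
T_i\bm g_i=\lambda\bm f_i,\quad |T_i|\one\le\one,\quad \bm c_i^\top|T_i|\le K\bm c_i^\top
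\end{equation}
for all $i$.
\end{lemma}

\begin{proof}
The claim is unchanged if $(W,\lambda)$ is replaced by $(aSWS^{-1},a\lambda)$, with $a>0$ and $S$ positive diagonal.
Using a Perron vector of $|W|$, we may thus assume that $|W|$ is stochastic.
Then $\Gamma\le\rho(|W|)=1$.

\emph{Step 1: Encoding by polynomials.}
Fix a rational $\theta\in(0,1)$ with $\lambda/\theta^2<\Gamma$.
For $a\in[0,1]$, let $\lfloor a\rfloor_\theta$ be the largest element of $\{0\}\cup\{\theta^k:k=0,1,\dots\}$ not exceeding $a$.
For $\|\mathbf y\|_\infty\le1$, put
\[
G_i(\mathbf y):=\lfloor|(W\mathbf y)_i|\rfloor_\theta,\qquad
F_i(\mathbf y):=\lfloor\lambda|y_i|/\theta\rfloor_\theta .
\]
Since $\theta a\le\lfloor a\rfloor_\theta\le a$,
\begin{equation}\label{eq:round}
\begin{aligned}
\theta|(W\mathbf y)_i|&\le G_i(\mathbf y)\le|(W\mathbf y)_i|,\\
\lambda|y_i|&\le F_i(\mathbf y)\le\lambda|y_i|/\theta<1.
\end{aligned}
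\end{equation}
Attach to the grid points the monomials $\langle\theta^k\rangle:=\theta^kz^k$ and $\langle0\rangle:=0$.
Let $\Psi$ consist of the polynomial vectors with entries
\[
\psi_i^{\bm h,\mathbf y}:=h_i\bigl(K\langle G_i(\mathbf y)\rangle-\langle F_i(\mathbf y)\rangle\bigr),
\]
where $\bm h\in[1,H]^n$ and $\|\mathbf y\|_\infty\le1$.

We check the hypothesis of Lemma~\ref{lem:poly}.
Any $z\in(0,1]$ equals $\theta^{p-1}$ for some $p\in[1,\infty)$, and there $\langle a\rangle$ takes the value $a^p$.
By \eqref{eq:round},
\[
\psi_i^{\bm h,\mathbf y}(z)\ge K\theta^ph_i\bigl(|(W\mathbf y)_i|^p-\lambda_p^p|y_i|^p\bigr),
\]
with $\lambda_p:=\lambda\theta^{-2}K^{-1/p}<\nu_{p,H}(W)$.
Statement~2 of Lemma~\ref{lem:norms} gives a positive sum, once its test vectors are scaled into the unit ball by a common factor.
At $z=0$, the entry $\psi_i^{\bm h,\mathbf y}(0)$ is $Kh_i$ if $G_i(\mathbf y)=1$ and is zero otherwise.
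The sign vector of row $i$ of $W$ has $G_i=1$, so summing over the $n$ sign vectors gives a positive vector.

\emph{Step 2: Choice of topics.}
Lemma~\ref{lem:poly} provides pairs $(\bm h^\tau,\mathbf y^\tau)$ and polynomials $u_\tau=\sum_lu_{\tau l}z^l$.
After multiplying all $u_\tau$ by a positive integer, the numbers $u_{\tau l}\theta^{-l}$ are integers.
For each $(\tau,l)$, create $u_{\tau l}\theta^{-l}$ topics.
For each such topic $q$, set
\begin{align*}
f_{i,q}&:=\theta^ly_i^\tau,& c_{i,q}&:=h_i^\tau,\\
F_{i,q}&:=\theta^lF_i(\mathbf y^\tau),& G_{i,q}&:=\theta^lG_i(\mathbf y^\tau).
\end{align*}
By \eqref{eq:round}, $\lambda|f_{i,q}|\le F_{i,q}$ and $G_{i,q}\le|g_{i,q}|$.
Since $\langle\theta^la\rangle=\theta^lz^l\langle a\rangle$, we have
\[
\varphi_i=\sum_qc_{i,q}\bigl(K\langle G_{i,q}\rangle-\langle F_{i,q}\rangle\bigr).
\]
As $\varphi_i(1)>0$, some $G_{i,q}$ is nonzero, so the $\bm f_j$ are not all zero.
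The $k$-th Taylor coefficient of $\varphi_i/(1-z)$ is the sum of the coefficients of $\varphi_i$ up to degree $k$.
Hence, for all $k\ge0$,
\begin{equation}\label{eq:hall}
\sum_{q:\,F_{i,q}\ge\theta^k}c_{i,q}F_{i,q}\le\sum_{q:\,G_{i,q}\ge\theta^k}Kc_{i,q}G_{i,q}.
\end{equation}

\emph{Step 3: Transport.}
Fix $i$ and drop it from the notation.
Give topic $q$ the demand $c_qF_q$ and the supply $Kc_qG_q$.
Serve the demands in order of decreasing $F_q$, each from topics $q'$ with $G_{q'}\ge F_q$.
By \eqref{eq:hall}, the eligible supply never runs out.
This produces numbers $\pi_{qq'}\ge0$ with
\[
\sum_{q'}\pi_{qq'}=c_qF_q,\qquad \sum_q\pi_{qq'}\le Kc_{q'}G_{q'},
\]
and $\pi_{qq'}>0$ only if $0<F_q\le G_{q'}$.
For such pairs define
\[
T_{qq'}:=\frac{\pi_{qq'}}{c_qF_q}\cdot\frac{\lambda f_q}{g_{q'}},
\]
and set the other entries to zero.
Then $T\bm g=\lambda\bm f$, where we use that $F_q=0$ implies $f_q=0$.
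Moreover, the nonzero entries satisfy
\[
|T_{qq'}|\le\frac{\pi_{qq'}}{c_qG_{q'}}\le\frac{\pi_{qq'}}{c_qF_q}.
\]
The first bound gives $\bm c^\top|T|\le K\bm c^\top$, and the second gives $|T|\one\le\one$.
\end{proof}

Step~3 is an elementary case of Calder\'on's description of operators bounded on both $L^1$ and $L^\infty$~\cite{calderon}.
We next turn the $T_i$ into logic matrices.

\begin{lemma}[Lifting to positive logic]\label{lem:lift}
Let $0<\lambda<\Gamma$, and let $\zeta\in\mathbb C$ with $|\zeta|<1$.
There is a profile of entrywise positive stochastic matrices, satisfying \eqref{eq:class} with $\bm c=\one$, for which $\zeta\lambda$ is an eigenvalue of $\mathcal A$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ and $N\ge3$ with $|\zeta|\le(1-\eta)\cos(\pi/N)$.
Let $\omega:=e^{2\pi\mathrm i/N}$ and $\bm w:=(1,\omega,\dots,\omega^{N-1})^\top$.
Let $Z$ be the cyclic permutation matrix with $Z\bm w=\omega\bm w$.

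Take the data of Lemma~\ref{lem:complex} and fix $i$.
The vectors $\bm a:=\one-|T_i|\one$ and $\bm b:=K\bm c_i-|T_i|^\top\bm c_i$ are nonnegative, and $\bm c_i^\top\bm a\le\one^\top\bm b$ because $K\ge1$.
Let $M:=|T_i|+\bm a\bm b^\top/(\one^\top\bm b)$.
If $\bm b=\bm0$, then $\bm a=\bm0$ and we take $M:=|T_i|$.
In both cases $M$ is stochastic, $M\ge|T_i|$, and $\bm c_i^\top M\le K\bm c_i^\top$.

The convex hull of the powers of $\omega$ contains the disc of radius $\cos(\pi/N)$ about $0$.
Working entry by entry, we find nonnegative matrices $M_0,\dots,M_{N-1}$ with
\[
\sum_lM_l=M,\qquad \sum_l\omega^lM_l=\frac{\zeta}{1-\eta}T_i.
\]
With $\tilde{\bm c}_i:=\bm c_i\otimes\one_N\in[1,H]^{mN}$, define
\[
C_i:=(1-\eta)\sum_lM_l\otimes Z^l+\eta\,\frac{\one\tilde{\bm c}_i^\top}{\tilde{\bm c}_i^\top\one}.
\]
This matrix is positive and stochastic, and $\tilde{\bm c}_i^\top C_i\le K\tilde{\bm c}_i^\top$.
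Since $\one^\top\bm w=0$, \eqref{eq:T} gives $C_i(\bm g_i\otimes\bm w)=\zeta\lambda\,\bm f_i\otimes\bm w$.
The blocks $\bm f_i\otimes\bm w$ therefore form the required eigenvector.
\end{proof}

\subsection{The Exact Formula}

\begin{theorem}[Worst-case growth rate]\label{thm:main}
For every irreducible $W\in\mathbb R^{n\times n}$ and all $K,H\ge1$,
\begin{equation}\label{eq:main}
\gamma(W;K,H)=\min_{1\le p\le\infty}K^{1/p}\,\nu_{p,H}(W).
\end{equation}
Moreover, every complex number of smaller modulus is an eigenvalue of $\mathcal A$ for some entrywise positive profile that satisfies \eqref{eq:class} with $\bm c=\one$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lift} gives the second claim, and hence $\gamma\ge\Gamma$.
Conversely, take a profile satisfying \eqref{eq:class}, a finite $p$, and $\bm d>\bm0$.
Define a norm on $\mathbb C^{nm}$ by
\begin{equation}\label{eq:mixed}
\|\bm f\|_\star^p:=\sum_id_i\|\bm f_i\|_{p,\bm c_i}^p
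=\sum_qc_q\sum_i\frac{c_{i,q}}{c_q}\,d_i|f_{i,q}|^p.
\end{equation}
By the first expression and Lemma~\ref{lem:jensen}, the block-diagonal factor of $\mathcal A$ has norm at most $K^{1/p}$.
By the second expression and $c_{i,q}/c_q\in[1,H]$, the factor $W\otimes I_m$ has norm at most $\max_{\bm h}\|W\|_{p,\bm h\circ\bm d}$.
Hence $\rho(\mathcal A)\le K^{1/p}\nu_{p,H}(W)$ by \eqref{eq:nu}.
The bound extends to $p=\infty$ by continuity.
\end{proof}

At the two ends of the range of $K$, the formula is easy to evaluate.

\begin{corollary}[Shared and unrestricted weights]\label{cor:ends}
Let $W$ be irreducible.
Then $\gamma(W;1,1)=\nu_2(W)$, which is the least $\lambda\ge0$ such that $W^\top DW\preceq\lambda^2D$ for some positive diagonal $D$.
For $K\ge n$, one has $\gamma(W;K,H)=\rho(|W|)$.
\end{corollary}

\begin{proof}
The first claim follows from Statement~3 of Lemma~\ref{lem:norms}.
For the second, $\|B\|_\infty\le n^{1/p}\|B\|_p$ holds for every $n\times n$ matrix $B$.
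Thus $\rho(|W|)\le K^{1/p}\nu_p(W)$, and $p=\infty$ is optimal in \eqref{eq:main}.
\end{proof}

\section{Consensus under Shared Topic Weights}
\label{sec:shared}

We now return to influence matrices with $W\one=\one$.
Then $\mathcal A\one=\one$, so $\gamma\ge1$, and the question is when equality holds.

\subsection{A Single Issue}

\begin{assumption}\label{ass:W}
The matrix $W$ is irreducible and SPF, with $\bm\alpha^\top W=\bm\alpha^\top$ and $\bm\alpha^\top\one=1$.
\end{assumption}

The vector $\bm\alpha$ lists the social powers in a one-topic discussion.
We call $W$ \emph{variance nonincreasing} if
\begin{equation}\label{eq:var}
\bm\alpha>\bm0\quad\text{and}\quad W^\top\diag(\bm\alpha)W\preceq\diag(\bm\alpha).
\end{equation}
Since $W$ preserves $\bm\alpha^\top\mathbf y$, the inequality says that $\sum_i\alpha_i(y_i-\bm\alpha^\top\mathbf y)^2$ never grows under $W$.

\begin{lemma}[Forced choice of weights]\label{lem:forced}
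If $W\one=\one$ and $\|W\|_{p,\bm d}\le1$ for some finite $p$ and $\bm d>\bm0$, then $\bm d^\top W=\bm d^\top$.
\end{lemma}

\begin{proof}
The function $\|\mathbf y\|_{p,\bm d}^p-\|W\mathbf y\|_{p,\bm d}^p$ on $\mathbb R^n$ is nonnegative, vanishes at $\one$, and is smooth near $\one$.
Its gradient there is $p(\bm d-W^\top\bm d)$, which must vanish.
\end{proof}

\begin{lemma}[Eigenvalues on the unit circle]\label{lem:circle}
Let $V$ be a real square matrix with $\|V\|_{2,\bm d}\le1$ for some $\bm d>\bm0$.
Let $\mathcal B:=\blkdiag(C_i)(V\otimes I_m)$, where the $C_i$ are cooperative with shared topic weights $\bm c$.
Then $\rho(\mathcal B)\le1$.
Every eigenvalue $\lambda$ of modulus $1$ is semisimple, and its eigenvectors have the form $\mathbf y\otimes\one_m$ with $V\mathbf y=\lambda\mathbf y$.
\end{lemma}

\begin{proof}
Both factors of $\mathcal B$ are nonexpansive in the norm \eqref{eq:mixed} with $p=2$ and $\bm c_i=\bm c$.
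The powers of $\mathcal B$ are thus bounded, which gives $\rho(\mathcal B)\le1$ and semisimplicity.
Let $\mathcal B\bm f=\lambda\bm f$ with $|\lambda|=1$, and put $\bm g:=(V\otimes I_m)\bm f$.
Then
\[
\|\bm f\|_\star=\|\blkdiag(C_i)\bm g\|_\star\le\|\bm g\|_\star\le\|\bm f\|_\star .
\]
So $\|C_i\bm g_i\|_{2,\bm c}=\|\bm g_i\|_{2,\bm c}$ for all $i$, and each $\bm g_i$ is constant by Lemma~\ref{lem:jensen}.
Hence $\lambda\bm f_i=C_i\bm g_i=\bm g_i$, which gives the stated form.
\end{proof}

\begin{theorem}[Variance criterion]\label{thm:shared}
Under Assumption~\ref{ass:W}, the following statements hold:
\begin{enumerate}
\item If $W$ is variance nonincreasing, then $\mathcal A$ is SPF for every profile in $\mathcal L(1,1)$.
\item Otherwise, $\rho(\mathcal A)>1$ for some profile of entrywise positive, doubly stochastic logic matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement~1 follows from Lemma~\ref{lem:circle} with $V=W$ and $\bm d=\bm\alpha$, because $W$ is SPF.
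If $\nu_2(W)=1$, then $\|W\|_{2,\bm d}=1$ for some $\bm d>\bm0$ by Lemma~\ref{lem:norms}.
By Lemma~\ref{lem:forced}, $\bm d$ is a multiple of $\bm\alpha$, and \eqref{eq:var} follows.
Failure of \eqref{eq:var} therefore implies $\nu_2(W)>1$.
Statement~2 now follows from Corollary~\ref{cor:ends} and the second claim of Theorem~\ref{thm:main}.
\end{proof}

\subsection{All Self-Weights in the Simplex}

In the DF model, both $W$ and $\bm\alpha$ vary with $\mathbf x$.
Nevertheless, the variance criterion turns out to be linear in $\mathbf x$.
Let $\widehat R_i$ be $R$ with row and column $i$ deleted.
Let $L:=I-R$, with rows $\bm l_i^\top$.

\begin{proposition}[Robust self-weights]\label{prop:lmi}
Suppose that $\rho(\widehat R_i)<1$ for all $i$. Then the following statements hold:
\begin{enumerate}
\item $R$ is irreducible, $L$ has rank $n-1$, and the left nullspace of $L$ is spanned by a vector $\bm r>\bm0$ with $\bm r^\top\one=1$.
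\item Define
\[
E_i:=\diag(\bm r)-R^\top\diag(\bm r)R+r_i\bm l_i\bm l_i^\top .
\]
Let $\mathbf x\in\Delta_n$ not be a vertex, and put $d_i:=r_i/(1-x_i)$.
Then the three conditions $\gamma(W(\mathbf x);1,1)=1$, $\|W(\mathbf x)\|_{2,\bm d}\le1$, and $\sum_ix_iE_i\succeq0$ are equivalent.
\item $E_i\succeq0$ if and only if $\|\widehat R_i\|_{2,\widehat{\bm r}_i}\le1$, where $\widehat{\bm r}_i$ is $\bm r$ with entry $i$ deleted.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Proof of Statement 1.}
If $R$ were reducible, the rows indexed by some nonempty proper set $J$ would vanish outside the columns in $J$.
For $i\notin J$, the matrix $\widehat R_i$ would then be block triangular with a diagonal block of unit row sums, contradicting $\rho(\widehat R_i)<1$.
The rest is the adjugate argument of~\cite[Prop.~1]{luan}.
Since $\det(I-\widehat R_i)>0$ and $L\one=\bm0$, the rank of $L$ is $n-1$.
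Its adjugate is thus $\one\bm v^\top$ with $\bm v^\top L=\bm0^\top$ and $v_i=\det(I-\widehat R_i)>0$.

\textit{Proof of Statement 2.}
Write $W=W(\mathbf x)=I-(I-\diag(\mathbf x))L$.
Since all $x_i<1$, this matrix is irreducible, and its left eigenvectors at $1$ are the multiples of $\bm d$.
The first two conditions are therefore equivalent by Corollary~\ref{cor:ends} and Lemma~\ref{lem:forced}.
Expanding $(W\mathbf y)_i=y_i-(1-x_i)\bm l_i^\top\mathbf y$ gives
\[
\frac{|y_i|^2-|(W\mathbf y)_i|^2}{1-x_i}=|y_i|^2-|(R\mathbf y)_i|^2+x_i|\bm l_i^\top\mathbf y|^2 .
\]
Multiplying by $r_i$, summing, and using $\sum_ix_i=1$, we obtain
\begin{equation}\label{eq:linear}
\diag(\bm d)-W^\top\diag(\bm d)W=\sum_ix_iE_i ,
\end{equation}
which proves the second equivalence.

\textit{Proof of Statement 3.}
Since $E_i\one=\bm0$, it suffices to test real vectors with $y_i=0$.
For these, $\bm l_i^\top\mathbf y=-(R\mathbf y)_i$, and hence
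$\mathbf y^\top E_i\mathbf y=\sum_{j\ne i}r_j\bigl(y_j^2-(R\mathbf y)_j^2\bigr)$.
This is the claim.
\end{proof}

\begin{theorem}[Exact test for coupled regularity]\label{thm:df}
Let $n\ge3$, and let $R$ be any relative interaction matrix.
The following statements are equivalent:
\begin{enumerate}
\item $\mathcal A(\mathbf x)$ is SPF for every $\mathbf x\in\Delta_n$ and every profile in $\mathcal L(1,1)$.
\item $\rho(\widehat R_i)<1$ for all $i$ and, with $\bm r$ as in Proposition~\ref{prop:lmi},
\begin{equation}\label{eq:test}
\widehat R_i^\top\diag(\widehat{\bm r}_i)\widehat R_i\preceq\diag(\widehat{\bm r}_i)\quad\text{for all }i.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
($1\Rightarrow2$)
Take $m=1$ and $\mathbf x=\mathbf e_i$.
Up to a permutation, $Q_i$ is block triangular with diagonal blocks $1$ and $\widehat R_i$, so $\rho(\widehat R_i)<1$.
Proposition~\ref{prop:lmi} then gives $\sum_jx_jE_j\succeq0$ at every nonvertex $\mathbf x$.
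Letting $\mathbf x\to\mathbf e_i$ yields $E_i\succeq0$, which is \eqref{eq:test}.

($2\Rightarrow1$)
Up to a permutation, $\mathcal A(\mathbf e_i)$ is block triangular with diagonal blocks $C_i$ and $\blkdiag(C_j)_{j\ne i}(\widehat R_i\otimes I_m)$.
The first is SPF.
The second has spectral radius less than $1$, by Lemma~\ref{lem:circle} and $\rho(\widehat R_i)<1$.
Hence $\mathcal A(\mathbf e_i)$ is SPF.

Now suppose that the support $J$ of $\mathbf x$ has at least two elements.
By Proposition~\ref{prop:lmi}, all $E_i\succeq0$ and $\|W(\mathbf x)\|_{2,\bm d}\le1$.
By Lemma~\ref{lem:circle}, it suffices to show that $W(\mathbf x)\mathbf y=\lambda\mathbf y$, with $|\lambda|=1$ and $\mathbf y\ne\bm0$, forces $\mathbf y$ to be constant.

By \eqref{eq:linear}, $\sum_ix_i\mathbf y^*E_i\mathbf y=0$, so $E_i\mathbf y=\bm0$ for $i\in J$.
Subtracting two of these equations gives
\[
r_i(\bm l_i^\top\mathbf y)\bm l_i=r_j(\bm l_j^\top\mathbf y)\bm l_j,\qquad i,j\in J.
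\]
Up to scale, the only linear relation among the rows of $L$ has coefficient vector $\bm r>\bm0$.
Since $n\ge3$, any two rows are independent.
Thus $\bm l_i^\top\mathbf y=0$ for all $i\in J$, and
\[
\lambda\mathbf y=R\mathbf y+\diag(\mathbf x)L\mathbf y=R\mathbf y .
\]
In particular, $(1-\lambda)y_i=\bm l_i^\top\mathbf y=0$ for $i\in J$.
If $\lambda\ne1$, then $y_i=0$ and $\lambda$ is an eigenvalue of $\widehat R_i$, which is impossible.
So $\lambda=1$ and $L\mathbf y=\bm0$, and $\mathbf y$ is constant.
\end{proof}

The test needs one linear solve and $2n$ eigenvalue computations.
It involves neither the logic matrices nor a search for a Lyapunov matrix.

\begin{corollary}[Well-posed self-appraisal]\label{cor:df}
Let $n\ge3$.
If $R$ satisfies Statement~2 of Theorem~\ref{thm:df}, then for every profile in $\mathcal L(1,1)$ the self-appraisal map is defined on all of $\Delta_n$.
It fixes the vertices, and elsewhere
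\begin{equation}\label{eq:dfmap}
\phi_i(\mathbf x)=\frac{r_i/(1-x_i)}{\sum_jr_j/(1-x_j)}.
\end{equation}
This applies to every irreducible $R\ge0$.
It also applies to every signed $R$ for which all $\rho(\widehat R_i)<1$ and $\diag(\bm r)R$ is symmetric.
\end{corollary}

\begin{proof}
As in~\cite[Lem.~1]{luan}, $\bm d\otimes\bm c$ is a left eigenvector of $\mathcal A(\mathbf x)$ at $1$, with $\mathbf e_i\otimes\bm c$ in its place when $\mathbf x=\mathbf e_i$.
It is unique up to scale by Theorem~\ref{thm:df}, which gives the formulas for $\bm\phi$.
If $R\ge0$ is irreducible, then $\rho(\widehat R_i)<1$ by Perron--Frobenius theory.
Also $\|R\|_{2,\bm r}\le1$ by Lemma~\ref{lem:jensen}, and this bound passes to principal submatrices.
In the symmetric case, $\widehat R_i$ is self-adjoint for the weights $\widehat{\bm r}_i$, so its norm equals $\rho(\widehat R_i)$.
\end{proof}

The map \eqref{eq:dfmap}, with $\bm r>\bm0$, is the one whose equilibria and convergence are analyzed in~\cite{jia} and~\cite[Thm.~1]{luan}.

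\section{Divergence Beyond Shared Topic Weights}
\label{sec:beyond}

Section~\ref{sec:shared} shows that many signed networks withstand all cooperative profiles with shared weights.
We now show that none of them withstands every small departure from this regime, and we quantify the loss.

\subsection{The Effect of One Antagonistic Tie}

\begin{theorem}[No uniform tolerance]\label{thm:fragile}
Let $W$ be irreducible with $W\one=\one$, and let $(K,H)\ne(1,1)$.
Then $\gamma(W;K,H)=1$ if and only if $W\ge0$.
\end{theorem}

\begin{proof}
If $W\ge0$, then $\mathcal A$ is stochastic and $\rho(\mathcal A)=1$.
Conversely, let $\gamma=1$, and let $p$ attain the minimum in \eqref{eq:main}.
Suppose that $p<\infty$.
Since $\nu_{p,H}(W)\ge1$, we get $K=1$, and hence $H>1$.
By Lemma~\ref{lem:norms}, some $\bm d>\bm0$ satisfies $\|W\|_{p,\bm h\circ\bm d}\le1$ for all $\bm h\in[1,H]^n$.
By Lemma~\ref{lem:forced}, $W^\top$ fixes all the vectors $\bm h\circ\bm d$.
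They span $\mathbb R^n$, so $W=I$, which is reducible.

Therefore $p=\infty$ and $\rho(|W|)=1$.
The nonnegative vector $|W|\one-\one$ is orthogonal to the positive left Perron vector of $|W|$, so it vanishes.
Thus $|W|\one=W\one$, that is, $W\ge0$.
\end{proof}

The theorem gives no bound on the number of topics.
When the topic weights are unrestricted, very few are needed.

\begin{proposition}[Three topics suffice]\label{prop:three}
Let Assumption~\ref{ass:W} hold with $\bm\alpha>\bm0$, and let $W$ have a negative entry.
Then $\rho(\mathcal A)>1$ for some entrywise positive profile with $m=3$.
If $W$ is variance nonincreasing, no cooperative profile with $m\le2$ has $\rho(\mathcal A)>1$.
\end{proposition}

\begin{proof}
Let row $k$ contain a negative entry, so that its positive entries sum to more than $1$.
The vector $\one-\mathbf e_k/\alpha_k$ is orthogonal to $\bm\alpha$, and hence equals $(W-I)\bm v$ for some real $\bm v$.
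Put $\bm a:=\one+t\bm v$.
Let $b_j:=a_j$ if $w_{kj}>0$, and $b_j:=0$ otherwise.
For small $t>0$, we have $\bm a>\bm0$, $(W\bm a)_i=a_i+t$ for $i\ne k$, and $(W\bm b)_k>a_k$.

Let $\bm f_i:=(0,a_i,b_i)^\top$ and $\bm g_i:=\sum_jw_{ij}\bm f_j$.
Each $\bm g_i$ has one entry equal to $0$ and one larger than $a_i$.
So for some $\lambda>1$ and all $i$, every entry of $\lambda\bm f_i$ is a convex combination of the entries of $\bm g_i$.
This defines stochastic $C_i$ with $\mathcal A\bm f=\lambda\bm f$.
A small perturbation makes them positive and keeps $\rho(\mathcal A)>1$.

For $m=1$, one has $\mathcal A=W$.
For $m=2$, all cooperative $C_i$ are triangular in the basis $\one,\mathbf e_1$, with diagonal $(1,\beta_i)$ and $|\beta_i|<1$.
The eigenvalues of $\mathcal A$ are then those of $W$ and of $\diag(\bm\beta)W$, and $\|\diag(\bm\beta)W\|_{2,\bm\alpha}<1$ under \eqref{eq:var}.
\end{proof}

\subsection{Small Logic Perturbations and the Critical Exponent}

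Let $W$ satisfy Assumption~\ref{ass:W} and \eqref{eq:var}.
By Lemma~\ref{lem:norms}, its \emph{critical exponent}
\[
p^*:=\max\{p\in[2,\infty]:\nu_p(W)=1\}
\]
is well defined.
For finite $p$, Lemma~\ref{lem:forced} shows that $\nu_p(W)=1$ is equivalent to $\|W\|_{p,\bm\alpha}\le1$.
By the last step in the proof of Theorem~\ref{thm:fragile}, $p^*=\infty$ exactly when $W\ge0$.

As in~\cite{luan}, we measure logic perturbations in the induced $\ell_1$-norm.
Let $\gamma_\varepsilon(W)$ be the supremum of $\rho(\mathcal A)$ over all cooperative profiles, of any size, such that $\max_i\|C_i-\bar C_i\|_1\le\varepsilon$ for some doubly stochastic cooperative profile $(\bar C_i)$.

\begin{theorem}[Onset of divergence]\label{thm:slope}
Let $W$ satisfy Assumption~\ref{ass:W} and be variance nonincreasing.
Then
\[
\gamma_\varepsilon(W)=\min_{1\le p\le\infty}(1+\varepsilon)^{1/p}\nu_p(W)\quad\text{for all }\varepsilon>0,
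\]
and $\gamma_\varepsilon(W)=1+\varepsilon/p^*+o(\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
Put $K:=1+\varepsilon$.
The perturbed matrices have column sums at most $K$, so $\gamma_\varepsilon(W)\le\gamma(W;K,1)$.

Conversely, by Theorem~\ref{thm:main}, $\gamma(W;K,1)$ is approached by profiles with column sums at most $K$.
Given such a profile, let $U:=\one\one^\top/m$ and $\bm b_i:=\one-C_i^\top\one/K\ge\bm0$.
On $2m$ topics, define
\begin{align*}
C_i'&:=\begin{bmatrix}C_i&0\\ \one\bm b_i^\top/m&U/K\end{bmatrix},\\
\bar C_i'&:=\begin{bmatrix}C_i/K&(1-1/K)U\\ \one\bm b_i^\top/m&U/K\end{bmatrix}.
\end{align*}
Since $\bm b_i^\top\one=m(1-1/K)$, the matrix $C_i'$ is stochastic and $\bar C_i'$ is doubly stochastic.
Each absolute column sum of their difference is at most $(1-1/K)K=\varepsilon$.
After reordering, the system matrix of $(C_i')$ is block triangular with $\mathcal A$ as a diagonal block.
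Now mix all these matrices with the uniform stochastic matrix, with a weight tending to zero.
This makes them positive, does not increase their distance, and changes the spectral radius arbitrarily little.
Hence $\gamma_\varepsilon(W)=\gamma(W;K,1)$, and \eqref{eq:main} gives the first claim.

The function $\chi(t):=\log\nu_{1/t}(W)$ is continuous and nonnegative on $[0,1]$, and its smallest zero is $1/p^*$.
With $\kappa:=\log K$,
\[
\log\gamma_\varepsilon(W)=\min_{0\le t\le1}\bigl(t\kappa+\chi(t)\bigr)\le\kappa/p^* .
\]
A minimizer $t_\kappa$ satisfies $\chi(t_\kappa)\le\kappa$, so $\liminf_{\kappa\to0}t_\kappa\ge1/p^*$.
Since $\log\gamma_\varepsilon(W)\ge t_\kappa\kappa$, the ratio $\log\gamma_\varepsilon(W)/\kappa$ tends to $1/p^*$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:slope} does not conflict with the local analysis in~\cite[Sec.~V-A]{luan}, where the admissible perturbation size depends on the reference profile.
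It shows that, once there is an antagonistic tie, no stability margin is valid for all reference profiles and all numbers of topics.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}

The first two examples compare the test of Theorem~\ref{thm:df} with the assumptions of~\cite{luan}.
The third concerns the range of exponents in \eqref{eq:main}.
In $\mathbb R^4$, let $\bm u:=\mathbf e_1-\mathbf e_2$, $\bm v:=\mathbf e_3-\mathbf e_4$, and
\[
W_\tau:=\tfrac14\bigl(\one\one^\top+\tau\bm u\bm v^\top\bigr),\qquad\tau\ge0.
\]

\begin{example}[SLC is not sufficient]\label{ex:slc}
Consider
\[
R=\frac13\begin{bmatrix}0&1&4&-2\\1&0&-2&4\\1&1&0&1\\1&1&1&0\end{bmatrix}.
\]
Its eigenvalues are $1$ and $-\frac13$, the latter threefold, and it is ES with $\bm r=\one/4$.
It satisfies SLC, as shown in the Appendix.
It fails \eqref{eq:test}, since $\bm r$ is uniform and $\widehat R_2$ has the entry $\frac43$.

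At the equilibrium $\mathbf x=\one/4$ of \eqref{eq:dfmap}, one has $W(\mathbf x)=W_3$.
Take $Z$, $\omega$, and $\bm w$ as in Lemma~\ref{lem:lift} with $N=3$, and let
\[
C_1=C_4=0.97Z+0.01\,\one\one^\top,\qquad C_2=C_3=C_1^\top .
\]
These matrices are positive and doubly stochastic.
On vectors $\mathbf y\otimes\bm w$, the system matrix acts as $0.97BW_3$ with $B:=\diag(\omega,\bar\omega,\bar\omega,\omega)$.
The nonzero eigenvalues of $BW_3$ are those of
\[
\frac14\begin{bmatrix}\one^\top\\ \bm v^\top\end{bmatrix}B\begin{bmatrix}\one&3\bm u\end{bmatrix}
=\frac14\begin{bmatrix}-2&3\sqrt3\,\mathrm i\\-\sqrt3\,\mathrm i&0\end{bmatrix},
\]
namely $(-1\pm\sqrt{10})/4$.
Hence $\rho(\mathcal A)\ge0.97(1+\sqrt{10})/4>1.009$.
Thus Assumptions~1--3 of~\cite{luan} do not imply its Assumption~4, even for positive logic.
Here the discussion diverges at the very configuration that the reduced map predicts.
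\end{example}

\begin{example}[SLC and SPF are not necessary]
Let $R\mathbf y:=(y_2,y_3,y_4,(y_1+y_2)/2)^\top$.
This matrix is nonnegative and irreducible, so it passes the test by Corollary~\ref{cor:df}.
For $\mathbf y=(1,1,-1,-1)^\top$, however, $Q_4Q_1\mathbf y=-\mathbf y$.
Modulo constant vectors, $Q_i$ and $Q_i-\one\mathbf e_i^\top$ act identically.
So $(Q_4-\one\mathbf e_4^\top)(Q_1-\one\mathbf e_1^\top)$ has the eigenvalue $-1$, and SLC fails.

Next, consider the signed matrix
\[
R=\begin{bmatrix}0&1/2&1/2\\4/3&0&-1/3\\4/3&-1/3&0\end{bmatrix},\qquad \bm r=\frac1{14}\begin{bmatrix}8\\3\\3\end{bmatrix}.
\]
Here $\diag(\bm r)R$ is symmetric, $\rho(\widehat R_1)=\frac13$, and $\rho(\widehat R_2)=\rho(\widehat R_3)=\sqrt{2/3}$.
So $R$ passes the test, although it has the eigenvalue $-\frac43$ and is not SPF.
\end{example}

\begin{example}[Infinitely many exponents are needed]\label{ex:family}
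The matrix $W_\tau$ is irreducible and ES with $\bm\alpha=\one/4$.
Its Euclidean norm on $\one^\perp$ is $\tau/2$.
It is therefore variance nonincreasing exactly for $\tau\le2$, while it is nonnegative exactly for $\tau\le1$.
So $p^*$ is finite for $1<\tau\le2$.
We claim that $p^*\to\infty$ as $\tau\downarrow1$.

Fix a finite $p\ge2$, and let $\Phi_\tau(\mathbf y):=\|\mathbf y\|_p^p-\|W_\tau\mathbf y\|_p^p$.
For $\mathbf y=\one+\bm a+\mathrm i\bm b$ with small real $\bm a,\bm b\perp\one$, this equals
\[
\tfrac{p(p-1)}2\bigl(\|\bm a\|_2^2-\|W_\tau\bm a\|_2^2\bigr)+\tfrac p2\bigl(\|\bm b\|_2^2-\|W_\tau\bm b\|_2^2\bigr)
\]
up to third-order terms, uniformly in $\tau\le\frac32$.
The quadratic form is uniformly positive definite for these $\tau$.
By homogeneity, $\Phi_\tau\ge0$ on a fixed open neighborhood of the constant vectors in the unit sphere.
On the compact remainder of the sphere, $\Phi_1>0$ by strict convexity, because $W_1$ is doubly stochastic with a positive row.
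Hence $\Phi_\tau\ge0$ everywhere for $\tau$ near $1$, which means $p^*\ge p$.

The slope $1/p^*$ in Theorem~\ref{thm:slope} thus takes infinitely many values.
Consequently, even for $n=4$, the minimum in \eqref{eq:main} cannot be restricted to a fixed finite set of exponents.
\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

We determined the worst-case growth rate of multi-topic opinion dynamics on strongly connected signed networks with cooperative logic.
Under shared topic weights, robust consensus is decided by a variance inequality, which in the DF model need only be checked at the single-leader configurations.
Under any fixed relaxation of sharing, only networks without antagonism remain robust.
Topic weights do not affect the value of social power~\cite[Prop.~3]{luan}, but they can decide whether it is defined.

Two questions remain open.
Our construction does not bound the number of topics needed to approach \eqref{eq:main}, and we do not determine the worst case for a fixed $m$.
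We also do not know the complexity of evaluating \eqref{eq:main} for $1<K<n$.

\appendix

\textit{Proof of Lemma~\ref{lem:poly}.}
We use the one-variable case of P\'olya's theorem~\cite[Thm.~56]{hlp}: if a real polynomial $a$ is positive on $[0,\infty)$, then $(1+z)^Na(z)$ has nonnegative coefficients for all large $N$.

A combination that is positive at one point stays positive nearby.
By compactness and a partition of unity, there are finitely many $\bm\psi^\tau\in\Psi$ and continuous functions $v_\tau\ge0$ such that $\bm\xi:=\sum_\tau v_\tau\bm\psi^\tau>\bm0$ on $[0,1]$.
Approximate $\sqrt{v_\tau}$ uniformly by a rational polynomial, square it, and add a small positive rational number.
In this way we may assume that each $v_\tau$ is a rational polynomial, positive on $\mathbb R$.
Then $\bm\xi$ is a polynomial vector, positive on $[0,b]$ for some $b>1$.

Choose an integer $M\ge1$ so large that, for every $i$,
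\begin{align*}
z\xi_i'(z)&<M\xi_i(z)&&\text{for }0\le z\le b,\\
z^{-M}\xi_i(z)&<\xi_i(1)&&\text{for }z\ge b.
\end{align*}
By the first inequality, $z^{-M}\xi_i(z)$ is strictly decreasing on $(0,b]$.
The polynomial
\[
a_i(z):=\frac{\xi_i(z)-\xi_i(1)z^M}{1-z}
\]
is therefore positive for $0<z<1$ and for $z>1$.
Also $a_i(0)=\xi_i(0)>0$ and $a_i(1)=M\xi_i(1)-\xi_i'(1)>0$.

By P\'olya's theorem, there is an $N$ for which all $(1+z)^Na_i$ and all $u_\tau:=(1+z)^Nv_\tau$ have nonnegative coefficients.
Then $\bm\varphi=(1+z)^N\bm\xi$ is positive at $1$, and
\[
\frac{\varphi_i(z)}{1-z}=(1+z)^Na_i(z)+\xi_i(1)\frac{z^M(1+z)^N}{1-z}
\]
has nonnegative Taylor coefficients. \hfill $\blacksquare$

\medskip
\textit{Verification of SLC in Example~\ref{ex:slc}.}
For $\mathbf y\in\mathbb R^4$, put $a:=y_1-y_2$, $b:=y_3-y_4$, and $s:=y_1+y_2-y_3-y_4$.
The form $V(\mathbf y):=2a^2+16b^2+3s^2$ vanishes only on constant vectors.
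The matrices $Q_1$ and $Q_3$ act on $(a,b,s)$ by
\begin{align*}
Q_1&:\ (a,b,s)\mapsto\tfrac13(a+3b+s,\ -b,\ 2a-3b),\\
Q_3&:\ (a,b,s)\mapsto\tfrac13(6b-a,\ b-s,\ -2b).
\end{align*}
Consequently,
\begin{align*}
9\bigl(V(\mathbf y)-V(Q_1\mathbf y)\bigr)&=(2a+6b-s)^2+47b^2+24s^2,\\
9\bigl(V(\mathbf y)-V(Q_3\mathbf y)\bigr)&=(4a+3b)^2\\
&\quad+35b^2+32bs+11s^2 .
\end{align*}
Both forms are positive definite in $(a,b,s)$, the second because $16^2<35\cdot11$.
The permutation $(1\,2)(3\,4)$ preserves $R$ and $V$, which covers $Q_2$ and $Q_4$.
Hence $V(Q_i\mathbf y)\le\beta V(\mathbf y)$ for all $i$ and some $\beta<1$.

Let $N_i:=Q_i-\one\mathbf e_i^\top$.
Then $V(N_i\mathbf y)=V(Q_i\mathbf y)$.
Since $N_i\one=\bm0$, there is a constant $M$ with $(\one^\top N_i\mathbf y)^2\le MV(\mathbf y)$ for all $i$.
For $\eta>0$, define a quadratic norm by $\|\mathbf y\|^2:=V(\mathbf y)+\eta(\one^\top\mathbf y)^2$.
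Then $\|N_i\mathbf y\|^2\le(\beta+\eta M)\|\mathbf y\|^2$, which is SLC for small $\eta$. \hfill $\blacksquare$

\begin{thebibliography}{99}

\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, no.~345, pp.~118--121, 1974.

\bibitem{jia}
P.~Jia, A.~MirTabatabaei, N.~E. Friedkin, and F.~Bullo, ``Opinion dynamics and the evolution of social power in influence networks,'' \emph{SIAM Rev.}, vol.~57, no.~3, pp.~367--397, 2015.

\bibitem{parsegov}
S.~E. Parsegov, A.~V. Proskurnikov, R.~Tempo, and N.~E. Friedkin, ``Novel multidimensional models of opinion dynamics in social networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, pp.~2270--2285, 2017.

\bibitem{friedkin}
N.~E. Friedkin, A.~V. Proskurnikov, R.~Tempo, and S.~E. Parsegov, ``Network science on belief system dynamics under logic constraints,'' \emph{Science}, vol.~354, no.~6310, pp.~321--326, 2016.

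\bibitem{ye}
M.~Ye, J.~Liu, L.~Wang, B.~D.~O. Anderson, and M.~Cao, ``Consensus and disagreement of heterogeneous belief systems in influence networks,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp.~4679--4694, 2020.

\bibitem{shi}
G.~Shi, C.~Altafini, and J.~S. Baras, ``Dynamics over signed networks,'' \emph{SIAM Rev.}, vol.~61, no.~2, pp.~229--257, 2019.

\bibitem{fontan}
A.~Fontan, L.~Wang, Y.~Hong, G.~Shi, and C.~Altafini, ``Multiagent consensus over time-invariant and time-varying signed digraphs via eventual positivity,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, 2023.

\bibitem{razaq}
M.~A. Razaq and C.~Altafini, ``Signed Friedkin--Johnsen models: Opinion dynamics with stubbornness and antagonism,'' \emph{IEEE Trans. Autom. Control}, vol.~70, pp.~5037--5051, 2025.

\bibitem{luan}
Y.~Luan, M.~A. Razaq, X.~Wu, and C.~Altafini, ``Signed DeGroot--Friedkin dynamics with interdependent topics,'' arXiv:2604.12685, 2026.

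\bibitem{packard}
A.~Packard and J.~Doyle, ``The complex structured singular value,'' \emph{Automatica}, vol.~29, no.~1, pp.~71--109, 1993.

\bibitem{megretski}
A.~Megretski and S.~Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol.~3, no.~3, pp.~301--319, 1993.

\bibitem{shamma}
J.~S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~4, pp.~714--724, 1994.

\bibitem{khammash}
M.~Khammash and J.~B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~4, pp.~398--412, 1991.

\bibitem{young}
P.~M. Young and M.~A. Dahleh, ``Robust $\ell_p$ stability and performance,'' \emph{Syst. Control Lett.}, vol.~26, no.~5, pp.~305--312, 1995.

\bibitem{turgut}
S.~Turgut, ``Necessary and sufficient conditions for the trumping relation,'' arXiv:0707.0444, 2007.

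\bibitem{mz}
J.~Marcinkiewicz and A.~Zygmund, ``Quelques in\'egalit\'es pour les op\'erations lin\'eaires,'' \emph{Fund. Math.}, vol.~32, pp.~115--121, 1939.

\bibitem{emt}
M.~Einsiedler, R.~Mouat, and S.~Tuncel, ``When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?'' \emph{Monatsh. Math.}, vol.~140, pp.~267--283, 2003.

\bibitem{calderon}
A.~P. Calder\'on, ``Spaces between $L^1$ and $L^\infty$ and the theorem of Marcinkiewicz,'' \emph{Studia Math.}, vol.~26, pp.~273--299, 1966.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge, U.K.: Cambridge Univ. Press, 1952.

\end{thebibliography}

\end{document}
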